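\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{A Parisi Bound on the Distortion of Individual LDGM Codes, Asymptotically Tight at Low Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well a binary symmetric source can be compressed by a low-density generator-matrix (LDGM) code whose graph may be designed freely. We prove that every LDGM code of rate $R$ and check degree distribution $\xi$, of any blocklength and with any encoder, has a distortion $D$ satisfying $1-2D\le P(\xi)\sqrt R+R^{3/4}$. Here $P(\xi)$ is the ground-state constant of a mean-field spin glass, given by the Parisi formula. Long random codes attain the leading term. Hence, for fixed $\xi$ and $R\to0$, no graph beats the random one to first order. This also determines the exact limiting rate loss of the best codes of generator degree $\ell$ when $\ell\to\infty$ with $\ell R$ fixed. The bound extends to nonlinear decoders, provided the index is uniformly distributed. The proof rests on a concavity theorem for Gaussian processes. It implies that the expected log-partition function of any finite Ising spin glass with independent centered Gaussian couplings is jointly concave in the variances of the couplings.
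\end{abstract}

\section{Introduction}
Our setting is lossy compression of a binary symmetric source (BSS) by a low-density generator-matrix (LDGM) code. We write bits as signs, so the source word $S$ is uniform on $\{\pm1\}^m$. An encoder, which may be random, maps $S$ to an index word $W\in\{\pm1\}^k$. The {\em rate} is $R=k/m$. A decoder $g:\{\pm1\}^k\to\{\pm1\}^m$ produces the reconstruction $g(W)$. The average Hamming distortion $D$ is given by
\begin{align}\label{equ:distortion}
1-2D=\frac1m\,\E\langle S,g(W)\rangle .
\end{align}

For $\sigma\in\{\pm1\}^k$ and $T\subseteq[k]$ put $\sigma_T=\prod_{i\in T}\sigma_i$. An LDGM code is specified by a bipartite graph on $k$ {\em generator} nodes and $m$ {\em check} nodes. Its decoder is $g_a(\sigma)=\sigma_{\partial a}$, where $\partial a$ is the set of neighbors of check $a$. The {\em check degree distribution} is the polynomial $\xi(x)=\sum_{j\ge0}\xi_jx^j$, where $\xi_j$ is the fraction of checks of degree $j$. If the generators have average degree $\ell$, then the average check degree is $\xi'(1)=\ell R$.

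Shannon's bound says that the {\em efficiency} $(1-h(D))/R$ is at most $1$, where $h$ is the binary entropy function in bits. We want to know the largest efficiency that is possible with given degrees, when the graph, the blocklength and the encoder are all free. In particular, can a designed graph do better than a random one?

We settle both questions in the limit where the rate tends to zero and the check degrees stay fixed. In this limit the random graph is optimal, and the best efficiency is $P(\xi)^2/(2\ln2)$, with $P(\xi)$ as defined in the next section. For check degrees $1$, $2$ and $3$ this is about $0.459$, $0.840$ and $0.954$. The underlying bound holds at every rate and blocklength, but we prove it tight only in this limit.

\section{Review}
LDGM codes were used for erasure quantization by Martinian and Yedidia \cite{MY03}. For the BSS, Ciliberti and M\'ezard \cite{CM05} computed the distortion of random ensembles by the cavity method. Wainwright, Maneva and Martinian \cite{WMM10} proved that such ensembles approach the Shannon bound as the degrees grow. Aref, Macris and Vuffray \cite{AMV15} studied message-passing encoders on spatially coupled graphs. Makhdoumi et al.\ \cite{MHMP13} considered general decoders in which each output reads few index bits.

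Dimakis, Wainwright and Ramchandran \cite{DWR08} gave converses for random ensembles. For check degree $r$ they bound the efficiency by $1-\frac12e^{-(1-D)r/R}$. Kudekar and Urbanke \cite{KU08} gave converses for individual codes and asked for a stronger one. The simplest form of their result is the following.

\begin{theorem}[Kudekar, Urbanke \cite{KU08}]\label{the:ku}
An LDGM code with generator degree $\ell$, rate $R$ and distortion $D<\frac12$ satisfies
\begin{align*}
\frac{1-h(D)}{R}\le1-\log_2\Bigl(1+\frac{D^\ell}{(1-D)^\ell}\Bigr).
\end{align*}
\end{theorem}

Let $R\to0$ with $r=\ell R$ fixed and with $1-2D$ of order $\sqrt R$. Then both of these bounds on the efficiency tend to $1$.

In the same limit, random codes are described by spin glass theory. This was shown by Dembo, Montanari and Sen \cite{DMS17} for graphs and by Sen \cite{Sen18} for hypergraphs. We need two facts from that theory. Let $\xi$ be a polynomial with nonnegative coefficients and $\xi(1)=1$. Call $q(\sigma,\tau)=\langle\sigma,\tau\rangle/k$ the {\em overlap} of $\sigma,\tau\in\{\pm1\}^k$. Let $(X_\sigma)$ be a centered Gaussian process with covariance $k\,\xi(q(\sigma,\tau))$.

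\begin{theorem}[Talagrand \cite{Tal06}, Panchenko \cite{Pan14,Pan13}]\label{the:parisi}
(a) {\em Parisi formula.} For every $b>0$ the limit
\begin{align*}
F_\xi(b)=\lim_{k\to\infty}\frac1k\,\E\ln\sum_\sigma e^{bX_\sigma}
\end{align*}
exists and equals
\begin{align*}
\ln2+\inf_\zeta\Bigl\{\E\,\Phi_\zeta\bigl(0,b\sqrt{\xi_1}\,Z\bigr)-\frac{b^2}2\int_0^1t\,\xi''(t)\zeta(t)\,dt\Bigr\}.
\end{align*}
Here $Z$ is standard normal, $\zeta:[0,1]\to[0,1]$ ranges over nondecreasing step functions, and $\Phi_\zeta$ solves $\partial_t\Phi=-\frac12b^2\xi''(t)\bigl(\partial_x^2\Phi+\zeta(t)(\partial_x\Phi)^2\bigr)$ with $\Phi(1,x)=\ln\cosh x$.

(b) {\em Positivity principle} \cite[Sec.~3.3]{Pan13}. Fix $\epsilon>0$. For all large $k$ there is a process $(Y_\sigma)$, a mixture of centered Gaussian processes with variances uniformly $o(k)$, with the following property. For every probability vector $\pi$ on $\{\pm1\}^k$, two independent samples from the distribution proportional to $\pi_\sigma e^{Y_\sigma}$ have overlap below $-\epsilon$ with probability at most $\epsilon$, on average over $Y$.
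\end{theorem}

From part (a) our proofs use only the existence of the limit. The {\em Parisi constant} is
\begin{align*}
P(\xi)=\lim_{b\to\infty}\frac{F_\xi(b)}b=\lim_{k\to\infty}\frac1k\,\E\max_\sigma X_\sigma .
\end{align*}
Comparing a sum with its largest term shows that these limits exist and that
\begin{align}\label{equ:sandwich}
bP(\xi)\le F_\xi(b)\le bP(\xi)+\ln2 .
\end{align}

Comparisons of other interaction patterns with this mean-field model are known in special cases. Guerra and Toninelli \cite{GT03} treated translation-invariant pair interactions with a positive semidefinite variance profile. For models with a fixed number of classes of interchangeable spins, Mourrat \cite{Mou23} proved an asymptotic upper bound without such a convexity assumption. Chen, Issa and Mourrat \cite{CIM} identified the limit for these models when the spins are unbiased signs. Concavity of the limiting mean-field free energy in $b^2$ was used by Auffinger and Chen \cite{AC17}. The graph of an individual code need not have any of these structures, and we need an inequality for arbitrary finite systems.

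\subsection{Outline}
The idea is to average a code over all relabelings and sign changes of its generators. An average of codes is not a code, so we first pass to covariance matrices, which can be averaged.

Let $\Omega$ be a finite set and $\mu$ a probability vector on $\Omega$ with positive entries. For a positive semidefinite matrix $K$ indexed by $\Omega$, let $Z\sim N(0,K)$ and define
\begin{align}\label{equ:defM}
M_\mu(K)=\min_{c\in\reals^\Omega}\Bigl\{\E\ln\sum_\omega e^{Z_\omega+c_\omega}-\sum_\omega\mu_\omega c_\omega\Bigr\}.
\end{align}
We write $M$ when $\mu$ is uniform. The expression in braces is convex in $c$, does not change when a constant is added to $c$, and is at least $\max_\omega c_\omega-\sum_\omega\mu_\omega c_\omega$. So the minimum is attained. Let $p$ be the random probability vector proportional to $e^{Z_\omega+c_\omega}$. Then $c$ is a minimizer if and only if
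\begin{align}\label{equ:foc}
\E\,p=\mu .
\end{align}

We also use the standard Gaussian interpolation formula. Along a segment $K+t\Delta$ of covariance matrices, with $c$ fixed,
\begin{align}\label{equ:interp}
\frac{d}{dt}\,\E\ln\sum_\omega e^{Z_\omega+c_\omega}=\frac12\,\E\Bigl[\sum_\omega p_\omega\Delta_{\omega\omega}-p^{\top}\Delta\,p\Bigr].
\end{align}
In absolute value this is at most $\max_{\omega,\omega'}|\Delta_{\omega\omega'}|$.

In Section~\ref{sec:bound} we bound the correlation (\ref{equ:distortion}) in terms of $M$, evaluated at a multiple of the Gram matrix of the codewords. Averaging this matrix erases everything about the graph except $\xi$, and leaves the mean-field model. The averaging can only increase $M$, because $M_\mu$ is concave. This concavity is the main step, and we prove it in Section~\ref{sec:concavity}. Section~\ref{sec:tight} shows that the bound is attained at low rate. Section~\ref{sec:open} lists what remains open.

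\section{Bound Via Symmetrization}\label{sec:bound}
Our argument also covers nonlinear decoders, so we first extend the definition of $\xi$. Expand a nonzero map $g:\{\pm1\}^k\to\reals^m$ as $g_a(\sigma)=\sum_T\hat g_a(T)\sigma_T$. Define its {\em energy} $\cE$ and its {\em spectrum} $\xi(x)=\sum_j\xi_jx^j$ by
\begin{align*}
\cE=\sum_{a,T}\hat g_a(T)^2,\qquad \xi_j=\frac1{\cE}\sum_a\sum_{|T|=j}\hat g_a(T)^2 .
\end{align*}
If the outputs are signs then $\cE=m$. For an LDGM code the spectrum is the check degree distribution.

Call an encoder {\em balanced} if $W$ is uniform on $\{\pm1\}^k$. For $\rho=r+\delta$, with $r\ge0$ an integer and $0\le\delta<1$, put
\begin{align*}
\xi^{[\rho]}(x)=(1-\delta)x^r+\delta x^{r+1}.
\end{align*}

\begin{theorem}[Bound Via Symmetrization]\label{the:bound}
Consider an LDGM code of any blocklength, with rate $R$ and check degree distribution $\xi$. For every encoder and every $b>0$, the distortion on the BSS satisfies
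\begin{align}\label{equ:main1}
1-2D\le\frac{F_\xi(b)}{b}\sqrt R+\frac{b^3}{6}R^{3/2}.
\end{align}
In particular,
\begin{align}\label{equ:main2}
1-2D\le P(\xi)\sqrt R+R^{3/4}.
\end{align}
Both bounds remain true with $\xi^{[\rho]}$ in place of $\xi$, for any $\rho\ge\xi'(1)$. All these statements also hold for an arbitrary decoder $g:\{\pm1\}^k\to\{\pm1\}^m$ with spectrum $\xi$, provided the encoder is balanced.
\end{theorem}

Discussion:
(i) Nothing is assumed about the graph. It may have irregular generator degrees, short cycles, repeated checks or a spatially coupled structure.
(ii) If only the average generator degree $\ell$ is known, take $\rho=\ell R$. This is the setting of \cite{KU08}.
(iii) If every output is computed from at most $r$ index bits, possibly read adaptively, then it is a polynomial of degree at most $r$. For balanced encoders the bounds then hold with $x^r$ in place of $\xi$.

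\begin{example}[Check Degree $r$]\label{exa:regular}
As $R\to0$ the Shannon bound reads $1-2D\le(1+o(1))\sqrt{2R\ln2}$. For average check degree at most $r$, Theorem~\ref{the:bound} replaces the constant $\sqrt{2\ln2}\approx1.177$ by $P(x^r)$:
\begin{center}
\begin{tabular}{c|ccc}
$r$ & $1$ & $2$ & $3$\\ \hline
$P(x^r)$ & $\sqrt{2/\pi}$ & $1.079$ & $1.150$\\
$P(x^r)^2/(2\ln2)$ & $0.459$ & $0.840$ & $0.954$
\end{tabular}
\end{center}
The values for $r=2,3$ are numerical estimates from \cite{CR02,MR03}, rescaled to our normalization. No proof depends on them.
\end{example}

\begin{example}[MAX-XORSAT]
Take any system of $m$ parity equations in $k$ unknowns, with $r$ unknowns in each equation, and choose the right-hand sides uniformly at random. The expected maximal fraction of equations that can be satisfied is $1-D$, where $D$ is the distortion under optimal encoding. It is therefore at most $\frac12+\frac12P(x^r)\sqrt{k/m}+\frac12(k/m)^{3/4}$.
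\end{example}

We need three lemmas. The first is the symmetrization step. Let $K_g(\sigma,\tau)=\langle g(\sigma),g(\tau)\rangle$.

\begin{lemma}\label{lem:sym}
If $g:\{\pm1\}^k\to\reals^m$ has energy $\cE$ and spectrum $\xi$, then for all $\beta>0$
\begin{align*}
M(\beta^2K_g)\le k\,F_\xi\bigl(\beta\sqrt{\cE/k}\bigr).
\end{align*}
\end{lemma}

{\em Proof.}
As in \cite{KU08}, we take $n$ disjoint copies of the code. This gives a map $g^{(n)}$ on $N=nk$ bits with energy $n\cE$ and spectrum $\xi$. Put $K=\beta^2K_{g^{(n)}}$. A Gaussian process with covariance $K$ is a sum of $n$ independent processes, one for each copy. If $c$ satisfies (\ref{equ:foc}) for one copy, then $c_{\sigma^1}+\dots+c_{\sigma^n}$ satisfies it for the $n$ copies. Hence $M(K)=nM(\beta^2K_g)$.

Let $\gamma$ act on $\{\pm1\}^N$ by permuting the coordinates and changing some of their signs. The matrix $K(\gamma\sigma,\gamma\tau)$ is a relabeling of $K$, so it has the same value of $M$. Let $\bar K$ be the average of these matrices over all $\gamma$. Averaging over signs removes all terms $\sigma_T\tau_{T'}$ with $T\ne T'$. Averaging over permutations then gives
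\begin{align}\label{equ:kappa}
\bar K=\beta^2n\cE\sum_j\xi_j\kappa_j,\qquad
\kappa_j(\sigma,\tau)=\binom Nj^{-1}\sum_{|T|=j}\sigma_T\tau_T .
\end{align}
By the concavity of $M$ (Theorem~\ref{the:concave} below), followed by the choice $c=0$ in (\ref{equ:defM}),
\begin{align}\label{equ:jensen}
nM(\beta^2K_g)=M(K)\le M(\bar K)\le\E\ln\sum_\sigma e^{\bar Z_\sigma},\qquad \bar Z\sim N(0,\bar K).
\end{align}

The quantities $\kappa_j$ and $q^j$ are both averages of a product of $j$ of the signs $\sigma_i\tau_i$, drawn without and with replacement respectively. Therefore
\begin{align}\label{equ:replacement}
|\kappa_j-q^j|\le j(j-1)/N .
\end{align}
With $b=\beta\sqrt{\cE/k}$, the entries of $\bar K-b^2N\xi(q)$ thus stay bounded as $n\to\infty$. By (\ref{equ:interp}) and Theorem~\ref{the:parisi}(a), the right side of (\ref{equ:jensen}) is $nkF_\xi(b)+o(n)$. Divide by $n$ and let $n\to\infty$. \hfill$\square$

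The second lemma lets us replace source bits by Gaussians one at a time. This is Lindeberg's method; for such replacements in spin glasses see \cite{CH06,Sen18}.

\begin{lemma}\label{lem:lindeberg}
Let $\lambda(x)=\ln(Ae^x+Be^{-x})$, where $A,B\ge0$ are not both zero. Let $\varepsilon$ be a uniform sign and $Z$ a standard normal variable. Then
\begin{align*}
\lambda(0)+\frac{\beta^2}2\lambda''(0)-\frac{\beta^4}{12}\le\E\,\lambda(\beta\varepsilon)\le\E\,\lambda(\beta Z)+\frac{\beta^4}6 .
\end{align*}
\end{lemma}

{\em Proof.}
With $t=\lambda'\in[-1,1]$ we have $\lambda''=1-t^2$ and $\lambda''''=-2(1-t^2)(1-3t^2)\ge-2$. Taylor's formula gives the left inequality.

For the right one, let $\psi(x)=\frac12(\lambda(x)+\lambda(-x))$ and $\Psi(y)=\psi(\sqrt y)$. Since $\psi$ is even, $\Psi'(y)=\frac12\int_0^1\psi''(u\sqrt y)\,du$. Applying this formula once more,
\begin{align*}
\Psi''(y)=\frac14\int_0^1\!\!\int_0^1u^2\,\psi''''(uu'\sqrt y)\,du'\,du\ge-\frac16 .
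\end{align*}
The variable $\beta^2Z^2$ has mean $\beta^2$ and variance $2\beta^4$. Hence $\E\,\Psi(\beta^2Z^2)\ge\Psi(\beta^2)-\beta^4/6$, which is the claim. \hfill$\square$

The third lemma says that the check degrees should be as equal as possible.

\begin{lemma}\label{lem:mono}
If $\xi'(1)\le\rho$, then $F_\xi(b)\le F_{\xi^{[\rho]}}(b)$ for all $b>0$. Consequently $P(\xi)\le P(\xi^{[\rho]})$.
\end{lemma}

{\em Proof.}
For fixed $x\in[0,1]$, the map $\rho\mapsto\xi^{[\rho]}(x)$ is the piecewise linear interpolation of $j\mapsto x^j$. It is convex and nonincreasing, so Jensen's inequality gives $\xi\ge\xi^{[\rho]}$ on $[0,1]$. On $[-1,1]$ the difference $\xi-\xi^{[\rho]}$ is at least $-2$ and is $2\rho$-Lipschitz. So it is at least $-2\rho\epsilon$ on $[-\epsilon,1]$.

Interpolate from the covariance $b^2k\xi(q)$ to $b^2k\xi^{[\rho]}(q)$. Take for $c$ an independent copy of the process $Y$ of Theorem~\ref{the:parisi}(b). By Jensen's inequality, adding $Y$ changes the expected logarithm at either end by $o(k)$. In (\ref{equ:interp}) the diagonal of $\Delta$ vanishes. The derivative is therefore $b^2k/2$ times the expected value of $\xi-\xi^{[\rho]}$ at the overlap of two samples from $p$. By Theorem~\ref{the:parisi}(b) this is at least $-b^2k(\rho+1)\epsilon$. Integrate, divide by $k$, and let $k\to\infty$ and then $\epsilon\to0$. \hfill$\square$

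{\em Proof of Theorem~\ref{the:bound}.}
For an LDGM code, consider the optimal encoder that picks uniformly among the index words maximizing $\langle S,g(\sigma)\rangle$. Multiply $S$ componentwise by a codeword $g(\tau)$. This preserves the law of $S$ and multiplies all maximizers by $\tau$. So this encoder is balanced, and it suffices to treat an arbitrary decoder with a balanced encoder.

Let $\beta=b\sqrt R$. Let $c$ attain the minimum defining $M(\beta^2K_g)$, and normalize it to have mean zero. Since $W$ is uniform, $\E\,c_W=0$. Hence
\begin{align}\label{equ:softmax}
\beta\,\E\langle S,g(W)\rangle=\E\bigl[\beta\langle S,g(W)\rangle+c_W\bigr]\le\E\ln\sum_\sigma e^{\beta\langle S,g(\sigma)\rangle+c_\sigma}.
\end{align}
As a function of a single $\beta S_a$, the logarithm has the form considered in Lemma~\ref{lem:lindeberg}. Replace $S_1,\dots,S_m$ in turn by independent standard normal variables. Each step lowers the expectation by at most $\beta^4/6$, and the final expectation is $M(\beta^2K_g)$. By Lemma~\ref{lem:sym} with $\cE=m$,
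\begin{align*}
\beta m(1-2D)\le kF_\xi(b)+m\beta^4/6 .
\end{align*}
This is (\ref{equ:main1}).

By (\ref{equ:sandwich}) it follows that $1-2D\le P(\xi)\sqrt R+R\ln2/\beta+\beta^3/6$. For $\beta^4=2R\ln2$ the last two terms add up to $\frac23(2R\ln2)^{3/4}<R^{3/4}$, which gives (\ref{equ:main2}). Lemma~\ref{lem:mono} allows us to replace $\xi$ by $\xi^{[\rho]}$. \hfill$\square$

\begin{example}[Gaussian Source]
For $S\sim N(0,I_m)$ no replacement is needed and the error term disappears. Take any real-valued decoder and a balanced encoder. Then (\ref{equ:softmax}) and Lemma~\ref{lem:sym}, with $\beta\to\infty$, give $\E\langle S,g(W)\rangle\le P(\xi)\sqrt{k\cE}$. Since $\E|g(W)|^2=\cE$,
\begin{align*}
\frac1m\,\E|S-g(W)|^2\ge\frac1m\bigl(m-2P(\xi)\sqrt{k\cE}+\cE\bigr)\ge1-P(\xi)^2R .
\end{align*}
For an LDGM code with arbitrary output amplitudes, $g_a(\sigma)=\alpha_a\sigma_{\partial a}$, an optimal encoder is again balanced. In that case the bound holds for every encoder. With the numerical value of $P(x^2)$ from Example~\ref{exa:regular}, the bound for check degree $2$ exceeds Shannon's $2^{-2R}$ for $0<R\le\frac14$.
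\end{example}

\section{Concavity Via Integration by Parts}\label{sec:concavity}
\begin{theorem}[Concavity in the Covariance]\label{the:concave}
For every finite set $\Omega$ and every probability vector $\mu$ on $\Omega$ with positive entries, the function $M_\mu$ defined in (\ref{equ:defM}) is concave on the cone of positive semidefinite matrices.
\end{theorem}

Discussion:
(i) The direction $\Delta$ in which the covariance moves is arbitrary. Comparison arguments based on (\ref{equ:interp}) need a sign condition on $\Delta$, and none is available when a graph is compared with its average.
(ii) The inequality (\ref{equ:poincare}) below is an instance of the matrix-valued form of the Brascamp--Lieb and Pr\'ekopa inequalities \cite{BL76}, developed by Raufi \cite{Rau13} and Cordero-Erausquin \cite{CE19}. We follow the $L^2$ method of \cite{CE19} and give the proof in full. The identity (\ref{equ:curvature}) is a real form of the classical curvature formula for the Fubini--Study metric. Our contribution is to observe that these two facts together control the second derivative of $M_\mu$.

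\begin{example}[Spin Glasses on Arbitrary Hypergraphs]
Let $J_T\sim N(0,\nu_T)$, $T\subseteq[k]$, be independent, and put
\begin{align*}
\mathcal F(\nu)=\E\ln\sum_{\sigma\in\{\pm1\}^k}\exp\Bigl(\sum_TJ_T\sigma_T\Bigr).
\end{align*}
By sign symmetry, $c=0$ satisfies (\ref{equ:foc}) for uniform $\mu$. So $\mathcal F(\nu)$ is the value of $M$ at the matrix $\sum_T\nu_T\sigma_T\tau_T$, and {\em $\mathcal F$ is jointly concave in the variances}.

Averaging over permutations, we see that among all variances on the $r$-element subsets with a given sum, equal variances maximize $\mathcal F$. This holds for each finite $k$ and at every temperature. For $r=2$ it says that the Sherrington--Kirkpatrick model is extremal among all weighted graphs. For instance, Lemma~\ref{lem:sym} shows that the Edwards--Anderson model with standard normal couplings on a $d$-dimensional torus has expected maximal energy at most $P(x^2)\sqrt d$ per site.
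\end{example}

We begin with an algebraic fact. Let $\phi(z)=\ln(a+\sum_{i=1}^de^{z_i})$ with $a\in\{0,1\}$. Put $p=\nabla\phi$ and $H=\nabla^2\phi$, so that $H$ has entries $p_i\mathbf 1_{\{i=j\}}-p_ip_j$. Subscripts on $\phi$ denote partial derivatives. For a $d\times d$ matrix $A$ define a vector and a scalar by
\begin{align*}
\phi^{(3)}[A]_l=\sum_{i,j}A_{ij}\phi_{ijl},\qquad
\phi^{(4)}[A]=\sum_{i,j,l,n}A_{ij}A_{ln}\phi_{ijln}.
\end{align*}
Both depend only on the symmetric part of $A$. For symmetric $A$ put $|A|_H^2=\tr(AHAH)$. This is the squared Frobenius norm of $H^{1/2}AH^{1/2}$.

\begin{lemma}\label{lem:algebra}
For symmetric $A$ let $v_A=\diag(A)-2Ap$, where $\diag(A)$ is the vector of diagonal entries. Then
\begin{align}\label{equ:algebra}
\phi^{(3)}[A]=Hv_A,\qquad \phi^{(4)}[A]=v_A^\top Hv_A-2|A|_H^2 .
\end{align}
If $a=1$, then $H$ is positive definite and
\begin{align}\label{equ:curvature}
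\phi^{(3)}[A]^\top H^{-1}\phi^{(3)}[A]-\phi^{(4)}[A]=2|A|_H^2 .
\end{align}
\end{lemma}

{\em Proof.}
We have $\tr(AH)=\diag(A)^\top p-p^\top Ap$, and the Jacobian of $p$ is $H$. Taking the gradient gives the first identity. The Jacobian of $v_A$ is $-2AH$. Hence
\begin{align*}
\phi^{(4)}[A]=\sum_{l,n}A_{ln}\,\partial_n(Hv_A)_l=\phi^{(3)}[A]^\top v_A-2\tr(AHAH),
\end{align*}
which is the second identity. If $a=1$ then $\sum_ip_i<1$, so $H$ is positive definite by the Cauchy--Schwarz inequality. Now (\ref{equ:curvature}) follows from (\ref{equ:algebra}). \hfill$\square$

{\em Proof of Theorem~\ref{the:concave}.}
By (\ref{equ:interp}) the function $M_\mu$ is continuous, so it suffices to consider positive definite $K$. Write $\Omega=\{0,1,\dots,d\}$, where we may assume $d\ge1$, and take $a=1$ in the definition of $\phi$. Normalize $c_0=0$ and subtract $Z_0$, which has mean zero, from every exponent. This gives
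\begin{align*}
M_\mu(K)=\min_{c\in\reals^d}\Bigl\{\E\,\phi(z)-\sum_{i=1}^d\mu_ic_i\Bigr\},\qquad z\sim N(c,\Sigma).
\end{align*}
Here $\Sigma$ is the covariance of $(Z_i-Z_0)_{i=1}^d$. It is positive definite and depends linearly on $K$.

{\em Step 1: the second derivative.}
Fix a symmetric matrix $B$. For small $|t|$ let $U(t,c)=\E\,\phi(z)$ with $z\sim N(c,\Sigma+tB)$. All derivatives of $\phi$ of positive order are bounded. The function $U$ is smooth and solves the heat equation $\partial_tU=\frac12\sum_{i,j}B_{ij}\partial_{c_i}\partial_{c_j}U$. Its Hessian in $c$ is $U_{cc}=\E H$, which is positive definite. By the implicit function theorem the minimizer depends smoothly on $t$, and the second derivative of the minimum is
\begin{align*}
M''=U_{tt}-U_{tc}^\top U_{cc}^{-1}U_{tc}.
\end{align*}

From now on $t=0$, $c$ is the minimizer, and $\E$ refers to $z\sim N(c,\Sigma)$. The heat equation gives $U_{tc}=\frac12\E\,\phi^{(3)}[B]$ and $U_{tt}=\frac14\E\,\phi^{(4)}[B]$. With $v=v_B$, Lemma~\ref{lem:algebra} yields
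\begin{align}\label{equ:second}
4M''=\E[v^\top Hv]-\E[Hv]^\top(\E H)^{-1}\E[Hv]-2\,\E|B|_H^2 .
\end{align}

Consider the Hilbert space of maps $y:\reals^d\to\reals^d$ with inner product $(y,\tilde y)=\E[y^\top H\tilde y]$ and norm $\|\cdot\|$. The projection of $v$ on the constant maps is $(\E H)^{-1}\E[Hv]$. Let $v^\perp$ be $v$ minus this projection. The first two terms in (\ref{equ:second}) add up to $\|v^\perp\|^2$. So we have to prove
\begin{align}\label{equ:poincare}
\|v^\perp\|^2\le2\,\E|B|_H^2 .
\end{align}

{\em Step 2: integration by parts.}
Write the density of $z$ as $e^{-V}$, so that $\nabla^2V=\Sigma^{-1}$. Define
\begin{align*}
\partial_i^*y=-e^VH^{-1}\partial_i(e^{-V}Hy)=-\partial_iy-H^{-1}(\partial_iH)y+(\partial_iV)y .
\end{align*}
Then $(\partial_i\tilde y,y)=(\tilde y,\partial_i^*y)$ for smooth maps, one of which has compact support. Differentiating the definition gives
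\begin{align}\label{equ:commutator}
H(\partial_j\partial_i^*-\partial_i^*\partial_j)=(\partial_jH)H^{-1}(\partial_iH)-\partial_i\partial_jH+(\Sigma^{-1})_{ij}H .
\end{align}

Let $u:\reals^d\to\reals^d$ be smooth with compact support, and put $\cL u=\sum_i\partial_i^*\partial_iu$. Let $A=A(z)$ be the symmetric part of the Jacobian of $u$. Since the derivatives of $\phi$ are symmetric in all indices,
\begin{align*}
\sum_i(\partial_iH)\,\partial_iu=\phi^{(3)}[A],\qquad
\sum_{i,j}(\partial_ju)^\top(\partial_i\partial_jH)\,\partial_iu=\phi^{(4)}[A].
\end{align*}
Therefore
\begin{align}
\|\cL u\|^2&=\sum_{i,j}(\partial_j\partial_i^*\partial_iu,\partial_ju)\nonumber\\
&\stackrel{\text{(i)}}{=}\sum_{i,j}\|\partial_i\partial_ju\|^2+\sum_{i,j}(\Sigma^{-1})_{ij}(\partial_iu,\partial_ju)
+\E\bigl[\phi^{(3)}[A]^\top H^{-1}\phi^{(3)}[A]-\phi^{(4)}[A]\bigr]\nonumber\\
&\stackrel{\text{(ii)}}{\ge}2\,\E|A|_H^2 .\label{equ:bochner}
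\end{align}
Step (i) uses (\ref{equ:commutator}) and one more integration by parts. In step (ii) we apply (\ref{equ:curvature}) at each point $z$ and drop the first two sums. The second of them is nonnegative because it is the trace of a product of two positive semidefinite matrices.

The Jacobian of $v$ is $-2BH$, and $HBH$ is symmetric. Hence only the symmetric part of the Jacobian of $u$ enters the inner product
\begin{align*}
(v^\perp,\cL u)=\sum_i(\partial_iv,\partial_iu)=-2\,\E\tr(HBHA).
\end{align*}
By the Cauchy--Schwarz inequality and (\ref{equ:bochner}),
\begin{align}\label{equ:dual}
(v^\perp,\cL u)^2\le4\,\E|B|_H^2\;\E|A|_H^2\le2\,\E|B|_H^2\;\|\cL u\|^2 .
\end{align}

{\em Step 3: density.}
Suppose that $y$ has finite norm and is orthogonal to every $\cL u$. Then $y$ is locally square integrable and $\sum_i\partial_i(e^{-V}H\partial_iy)=0$ in the sense of distributions. After multiplication by $e^VH^{-1}$, this system has smooth coefficients and its principal part is the Laplacian. By elliptic regularity $y$ is smooth.

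Let $\chi$ be a smooth scalar function with compact support, and take $u=\chi^2y$. We get
\begin{align*}
\sum_i\|\chi\,\partial_iy\|^2=-2\sum_i\bigl(\chi\,\partial_iy,(\partial_i\chi)y\bigr),
\quad\text{and so}\quad
\sum_i\|\chi\,\partial_iy\|^2\le4\sup|\nabla\chi|^2\,\|y\|^2 .
\end{align*}
Choose $\chi$ equal to $1$ on larger and larger balls, with $\sup|\nabla\chi|\to0$. It follows that $y$ is constant.

Since $v^\perp$ is orthogonal to the constants, it is therefore a limit of maps of the form $\cL u$. Passing to this limit in (\ref{equ:dual}) gives (\ref{equ:poincare}). \hfill$\square$

\section{Tightness Via Random Codes}\label{sec:tight}
Let $R\in(0,1]$ and the coefficients of $\xi$ be rational. Let $D_\xi(R)$ be the infimum of the distortion on the BSS over all LDGM codes of rate $R$ and check degree distribution $\xi$, of any blocklength and with any encoder. Define $D_\ell(R)$ in the same way for codes in which every generator has degree $\ell$ and the check degrees are arbitrary.

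\begin{theorem}[Optimal Distortion at Low Rate]\label{the:tight}
We have
\begin{align}
-2R^{3/4}&\le1-2D_\xi(R)-P(\xi)\sqrt R\le R^{3/4},\label{equ:tight1}\\
-2(1+\rho^{1/4})R^{3/4}&\le1-2D_\ell(R)-P(\xi^{[\rho]})\sqrt R\le R^{3/4},\qquad\rho=\ell R.\label{equ:tight2}
\end{align}
Consequently, for fixed $\xi$ and for fixed rational $\rho>0$,
\begin{align*}
\lim_{R\to0}\frac{1-h(D_\xi(R))}{R}=\frac{P(\xi)^2}{2\ln2},\qquad
\lim_{\ell\to\infty}\frac{1-h(D_\ell(\rho/\ell))}{\rho/\ell}=\frac{P(\xi^{[\rho]})^2}{2\ln2}.
\end{align*}
\end{theorem}

The right inequalities are Theorem~\ref{the:bound}. The left inequalities are a version of the known results on random hypergraphs \cite{DMS17,Sen18}. We include a proof in order to cover all degree distributions with an explicit error term.

{\em Proof.}
Let $m\to\infty$ through values for which $k=mR$ and all $m\xi_j$ are integers. Give degree $j$ to $m\xi_j$ checks. Choose the neighborhoods of the checks independently and uniformly among the sets of the prescribed sizes. Consider
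\begin{align*}
Q=\E\ln\sum_\sigma\exp\Bigl(\beta\sum_aS_a\sigma_{\partial a}\Bigr),
\end{align*}
where the expectation includes the graph. One check at a time, replace the term $S_a\sigma_{\partial a}$ of a check of degree $j$ by an independent centered Gaussian process $G_\sigma$. Its covariance is $\kappa_j$, defined as in (\ref{equ:kappa}) with $N=k$.

Condition on all other terms, and let $\pi$ be the probability vector proportional to their exponential. Put $t=\sum_\sigma\pi_\sigma\sigma_{\partial a}$, so that $\E\,t^2=\pi^\top\kappa_j\pi$. The left inequality of Lemma~\ref{lem:lindeberg} gives
\begin{align*}
\E\ln\sum_\sigma\pi_\sigma e^{\beta S_a\sigma_{\partial a}}\ge\frac{\beta^2}2\bigl(1-\pi^\top\kappa_j\pi\bigr)-\frac{\beta^4}{12}.
\end{align*}

Next let $\Lambda(s)=\E\ln\sum_\sigma\pi_\sigma e^{\sqrt s\,G_\sigma}$. Then $\Lambda(0)=0$, and $\Lambda'(0)=\frac12(1-\pi^\top\kappa_j\pi)$ by (\ref{equ:interp}). By the heat equation and (\ref{equ:algebra}), applied to $\phi(z)=\ln\sum_\sigma e^{z_\sigma}$,
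\begin{align*}
\Lambda''=\tfrac14\,\E\,\phi^{(4)}[\kappa_j]\le\tfrac14\,\E\bigl[v_{\kappa_j}^\top Hv_{\kappa_j}\bigr]\le1 .
\end{align*}
The last step holds because the quadratic form is the variance under $p$ of the entries of $v_{\kappa_j}$, and these lie in $[-1,3]$. Hence $\Lambda(\beta^2)\le\beta^2\Lambda'(0)+\beta^4/2$, and each replacement increases the expectation by at most $\beta^4$.

After all replacements the exponent is a Gaussian process with covariance $\beta^2m\sum_j\xi_j\kappa_j$. By (\ref{equ:replacement}), (\ref{equ:interp}) and (\ref{equ:sandwich}),
\begin{align*}
Q\ge kF_\xi(\beta/\sqrt R)-m\beta^4-o(m)\ge m\beta P(\xi)\sqrt R-m\beta^4-o(m).
\end{align*}
Let $\bar D$ be the distortion under optimal encoding, averaged over the graph. Bounding the sum by $2^k$ times its largest term gives $Q\le\beta m(1-2\bar D)+k\ln2$. With $\beta=R^{1/4}$ we obtain $1-2\bar D\ge P(\xi)\sqrt R-2R^{3/4}-o(1)$. Some graph is at least as good as the average, and this proves (\ref{equ:tight1}).

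For (\ref{equ:tight2}), start from the random code with $\xi=\xi^{[\rho]}$. The degree of each generator has mean $\ell$ and variance at most $\ell$. Delete or add edges at each generator until its degree is exactly $\ell$. The set $\mathcal A$ of checks that are changed has expected size at most $k\sqrt\ell$.

Removing the checks in $\mathcal A$ lowers $\E_S\max_\sigma\langle S,g(\sigma)\rangle$ by at most
\begin{align*}
\E_S\max_\sigma\sum_{a\in\mathcal A}S_a\sigma_{\partial a}\le\sqrt{2|\mathcal A|\,k\ln2},
\end{align*}
by the usual bound on the maximum of $2^k$ subgaussian variables. Putting them back with their new neighborhoods cannot lower it, by Jensen's inequality. The average loss in $1-2D$ is thus at most $\sqrt{2\ln2}\,R\,\ell^{1/4}\le2\rho^{1/4}R^{3/4}$. This proves (\ref{equ:tight2}).

The two limits follow from $1-h(\frac{1-\theta}2)=\theta^2/(2\ln2)+O(\theta^4)$. \hfill$\square$

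\section{Discussion and Open Questions}\label{sec:open}
We have shown that the Parisi formula, which describes random LDGM codes at low rate, also bounds every individual code, up to the error term in Theorem~\ref{the:bound}. A designed graph may make encoding easier. For fixed check degrees it cannot improve the leading term of the optimal distortion as $R\to0$.

The exact optimum at a fixed positive rate remains open. Our argument loses there in two places. It replaces the source bits by Gaussians, and it spreads $m$ checks over all subsets of the generators. For moderate rates (\ref{equ:main2}) is weaker than the Shannon bound. A natural next step is to find the true order of the second term in (\ref{equ:tight1}). It would also be useful to know whether the expected log-partition function of a Poisson ensemble is concave in the intensities of the checks. That would be the sparse counterpart of Theorem~\ref{the:concave}.

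A second question concerns nonlinear decoders. By Theorems~\ref{the:bound} and~\ref{the:tight}, random parity checks are optimal to first order at low rate among all schemes with a balanced encoder and at most $r$ queries per output. We do not know whether balance can be dropped. Theorem~\ref{the:concave} holds for every index distribution of full support, but only the uniform one is preserved by the sign changes in Lemma~\ref{lem:sym}.

\end{document}
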